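# A Doubly Logarithmic Steinitz Bound and Whole-Container Delivery Patterns in Liner Shipping

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liner shipping planning models prescribe a fractional delivery pattern that is repeated every week, whereas ships carry whole containers. This paper asks how closely whole containers can follow such a pattern. The answer rests on a new rearrangement theorem: any $n\ge16$ vectors of Euclidean norm at most one and sum zero can be ordered so that every coordinate of every partial sum is $O((\log\log n)^{7/2})$, in any dimension. The previous bound was $O(\sqrt{\log n})$. Now consider a pattern with common denominator $N$ on a set $\mathcal H$ of itineraries, each with at most $k$ legs and time lags of at most $\Gamma$ weeks. We prove that it is the exact average of a periodic whole-container plan whose load on every leg, over every interval of weeks, is within $O\big((\Gamma+1)\sqrt k\,(\log\log(16N|\mathcal H|))^{7/2}\big)$ containers of the fractional load. If containers may wait free of charge before each leg, a feasible pattern can therefore be operated in whole containers at the same long-run cost, with bounded delays and no spare capacity. An example shows that the dependence on $\Gamma$ cannot be removed. The results are existence theorems.

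**Key Words:** liner shipping planning; container delivery pattern; Steinitz lemma; discrepancy

## 1 Introduction

A container line sails the same services every week, and its planning models assume that cargo is also routed in the same way every week. Wang et al. (2017) examined this assumption. They showed that it costs nothing if containers are divisible. For whole containers, they gave one network in which varying the pattern helps and another in which no plan attains the fractional optimum. Their assurance that the difference is small rests on computational experience.

This leaves a basic question. Can a fractional weekly pattern be carried out in whole containers? An itinerary with a flow of $0.01$ must receive one container in a hundred weeks, and a leg may be shared by thousands of such itineraries. Their weeks must be chosen so that no surplus builds up on any leg. For a single commodity, rounding over time is well understood (Orlin, 1984). For many commodities, delay guarantees such as those of Andrews et al. (2000) rely on spare capacity, which an optimal pattern need not leave.

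Represent each container by the incidence vector of the resources that it uses. The task is then to order vectors so that their partial sums stay near a straight line, which is the Steinitz problem. Since each container uses few resources and every resource matters, the natural version bounds the vectors in the Euclidean norm and the partial sums in the maximum norm.

The classical Steinitz bound is linear in the dimension (Grinberg and Sevastyanov, 1980). The Euclidean bound is of the order of its square root (OpenAI, 2026; see also Dutta et al., 2026). The best dimension-free bound known to us for $n$ vectors is $O(\sqrt{\log n})$. It follows from the theorem of Banaszczyk (2012) on signed partial sums and the transference principle of Chobanyan (1994). Guo et al. (2026) recently proved the Komlós conjecture, which gives a constant bound for a single signed sum. That bound does not extend to all signed partial sums in a prescribed order: Kintali obtained a lower bound of order $\sqrt{\log\log n}$ (see Karingula and Lovett, 2026).

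The objective of this paper is to reduce the rearrangement bound from $O(\sqrt{\log n})$ to $O((\log\log n)^{7/2})$ and to draw the consequences for delivery patterns. The proof exploits the fact that the same mix of cargo is offered at all times. Each direction in the space of resources then has a definite time scale, above which errors in that direction can be corrected almost for free. We refine the schedule from long time scales to short ones. The few resources whose errors become large form small clusters, and each cluster is protected by corrections made in advance.

Several ingredients are borrowed. Grouping covariance eigenvalues by size appears in Bansal et al. (2021). Isolating small clusters of endangered constraints is the method of Beck (1991), and the hyperbolic cosine potential is that of Spencer (1977). Each rounding step uses the theorem of Guo et al. (2026).

Section 2 states the routing problem. Section 3 constructs an ordering. Section 4 analyzes it and compares whole-container plans with fractional patterns. Section 5 gives an example, and Section 6 concludes.

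## 2 Container routing problem

### 2.1 Liner network

We use the model of Wang et al. (2017). Each leg $e$ is sailed once a week and has a positive integer capacity $E_e$. Each origin-destination (OD) pair has a positive integer weekly demand $q^{od}$ and a set $\mathcal H^{od}$ of itineraries. The union of these sets is $\mathcal H$. An itinerary $h$ is a sequence of at most $k$ distinct legs. A container dispatched on $h$ in week $t$ uses its leg $e$ in week $t+\tau_{he}$, where the *lag* $\tau_{he}$ lies in $\{0,\dots,\Gamma\}$.

A *pattern* is a vector $y\ge0$ of weekly flows. It is *feasible* if

$$\sum_{h\ni e}y_h\le E_e\ \text{ for every leg},\qquad \sum_{h\in\mathcal H^{od}}y_h\le q^{od}\ \text{ for every OD pair}.$$

Its cost, made up of handling charges and penalties for dropped cargo, is an affine function of $y$.

### 2.2 Whole-container plans

A *plan* is a family of nonnegative integers $y_h^t$, $t\in\mathbb Z$. It has *imbalance* at most $D$ relative to $y$ if, for every interval $I$ of weeks,

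$$\Big|\sum_{t\in I}\sum_{h\ni e}\big(y_h^{t-\tau_{he}}-y_h\big)\Big|\le D\quad\text{for every leg }e,$$

and the same bound holds, without lags, for every OD pair and every single itinerary.

We say that *rollover is free* if a container may stay at its origin beyond the week in which it is offered, and may wait ashore before any leg, at no cost. This includes calls at which it would otherwise remain on board. Free rollover is not part of the model of Wang et al. (2017), and only Corollary 1 assumes it.

## 3 Construction of an ordering

### 3.1 Notation and tools

Let $V$ be an $m\times n$ matrix whose columns $v_i$, called *items*, have Euclidean norm $|v_i|\le1$. Rows are denoted by $e,e'$, and $\mathbf 1_e$ is a unit coordinate vector. We write $V_B$ for the columns in $B$, and put

$$Z_B(\theta)=\sum_{i\in B}|\langle\theta,v_i\rangle|,\qquad Z=Z_{\{1,\dots,n\}}.$$

Let $J=2^L$ be a power of two with $m,n\le2^{J-1}$, and set

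$$\varepsilon=J^{-4},\qquad\eta=J^{-200}.$$

The letters $C,c$ denote positive absolute constants, and $J$ is assumed to exceed a sufficiently large absolute constant. We use the inequalities of Prékopa, Anderson and Bernstein, the Gaussian correlation inequality (Royen, 2014), and the following four facts.

**(F1)** (Guo et al., 2026, Corollary 2.3.) Suppose that a bounded open symmetric convex set supports a probability density whose total variation in every direction $u$ is at most $\kappa|u|$. Then any finite family of vectors of norm at most $1/(3\kappa)$ has a signed sum in the set.

**(F2)** Suppose that $\mathbb E e^{\langle\theta,X\rangle}\le e^{\sigma^2|\theta|^2}$ for all $\theta$. If a closed symmetric convex set $K$ has standard Gaussian measure at least $1-e^{-4J}$, then $\mathbb P(X\notin C\sigma K)\le2e^{-4J}$.

This is the tail form of Talagrand's comparison theorem (Vershynin, 2018, Section 8.6), applied to the polar of $K$. The polar has radius at most $C/\sqrt J$ and Gaussian width at most $C$.

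**(F3)** (Tropp, 2012.) For symmetric $m\times m$ matrices $M_i$ and independent standard normal $G_i$,
$$\mathbb P\Big(\big\|\textstyle\sum G_iM_i\big\|>t\,\big\|\sum M_i^2\big\|^{1/2}\Big)\le2me^{-t^2/2}.$$

**(F4)** For independent symmetric random variables $G_i$, the variable $\sup_\theta[c(\theta)+\sum G_i|t_i(\theta)|]$ is stochastically dominated by $\sup_\theta[c(\theta)+\sum G_it_i(\theta)]$.

This is a form of the contraction principle (Ledoux and Talagrand, 1991). To prove it, condition on everything but one sign. Then $\sup(c+|t|)$ equals the larger of the two values $\sup(c\pm t)$, and $\sup(c-|t|)$ is at most the smaller. Repeat for each $i$.

### 3.2 One rounding step

For a set $B$ of items, let $\gamma_B$ be the centered Gaussian measure on $\mathbb R^B$ with covariance $(I+V_B^\top V_B)^{-1}$, a choice familiar from Harshaw et al. (2024). If $G\sim\gamma_B$, then both $G$ and $V_BG$ have covariance at most the identity.

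**Lemma 1:** Let $K\subseteq\mathbb R^B$ be closed, symmetric and convex, with $\gamma_B(K)\ge1/2$. Let $a_p$ be finitely many linear forms of $\gamma_B$-variance at most one, with $\sum_pa_p(\mathbf 1_i)^2\le J^{14}$ for each $i$. For every $x\in[0,1]^B$ there is a random $\xi$ such that always

$$x+\xi\in\{0,1\}^B,\qquad\xi\in CK,\qquad|a_p(\xi)|\le C\sqrt L\ \text{ for all }p,$$

and such that, for all $u$ and $\theta$,

$$\mathbb Ee^{\langle u,\xi\rangle}\le e^{C|u|^2},\qquad\mathbb Ee^{\langle\theta,V_B\xi\rangle}\le e^{C|\theta|^2}.\tag{1}$$

**Proof:** Let $U(t)$ equal $0$ for $|t|\le w$, equal $-2\log\cos(|t|-w)$ for $w<|t|<w+\pi/2$, and be infinite otherwise. Let $\rho$ be the probability density proportional to $\gamma_B\exp(-\sum_pU\circ a_p)$.

By Prékopa's theorem, a nonzero form $a_p$ has, under $\rho$, a density $e^{-U(t)-t^2/2}q(t)$ with $q$ even and nonincreasing in $|t|$. Since $U''e^{-U}=2$ on the two transition intervals, $\mathbb E_\rho U''(a_p)\le Ce^{-w^2/2}$. Let $\mathcal I=\int\nabla\rho\,\nabla\rho^\top/\rho$. Integration by parts gives, for a suitable $w=C\sqrt L$,

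$$\mathcal I_{ii}=1+|v_i|^2+\sum_pa_p(\mathbf 1_i)^2\,\mathbb E_\rho U''(a_p)\le4.$$

By Cauchy–Schwarz, the variation of $\rho$ in direction $u$ is at most $(u^\top\mathcal Iu)^{1/2}$.

Let $F$ be a finite positive combination of exponentials of linear forms. Write $F=F(0)+F_1+F_2$, where $F_1$ is linear and $F_2\ge0$ is convex with $F_2(0)=0$. For $G\sim\gamma_B$, the set

$$K'=K\cap\{z:F_2(\pm30z)\le8\,\mathbb EF_2(30G)\}$$

has $\gamma_B(K')\ge1/4$. Gaussian correlation gives $\rho(K')\ge1/4$. Let $K''$ be the interior of the intersection of $K'$, the support of $\rho$, and a centered ball large enough that $\rho(K'')\ge1/5$.

Restricting a density to a convex set does not increase its variation along any line. Hence (F1) applies to $K''$ in the inner product $\mathcal I$, with $\kappa=5$. Every subset of the vectors $\mathbf 1_i$ therefore has a signed sum in $30K''$. After negating it if necessary, $F_1$ is nonpositive on this sum.

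Round the binary digits of $x$ with these signings, from the last digit to the first (Lovász et al., 1986), taking a limit if $x$ is not dyadic. The resulting $\xi$ lies in $30\overline{K''}$ and has $F_1(\xi)\le0$. It satisfies the three deterministic requirements, and by convexity

$$F(\xi)\le F(0)+8\,\mathbb EF_2(30G)\le\mathbb EF(240G).$$

Only finitely many $\xi$ satisfy those requirements. By the minimax theorem, some distribution on them has $\mathbb EF(\xi)\le\mathbb EF(240G)$ for all such $F$ simultaneously. This gives (1). □

The last step follows Dadush et al. (2019); see Ercan (2026) for related work.

### 3.3 Nested sets

For each *level* $l=0,\dots,J-1$ there are *nodes* $\nu=(l,p)$, $0\le p\le2^l$, with times $t_\nu=p2^{-l}$. We shall choose a set $A_\nu$ of items to be dispatched by time $t_\nu$.

The *end nodes* have $A_{(l,0)}=\emptyset$ and $A_{(l,2^l)}=\{1,\dots,n\}$. Every other node has two *parents* $\nu^-,\nu^+$:

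- an *odd* node ($p$ odd) has parents $(l-1,(p\pm1)/2)$;
- an *even* node has parents $(l,p\pm1)$.

For an end node of positive level, both parents are taken to be the same end of the preceding level.

Levels are processed in order, odd nodes first. A node that is not an end *cuts* its *batch* $B_\nu=A_{\nu^+}\setminus A_{\nu^-}$ into two parts, by choosing $A_{\nu^-}\subseteq A_\nu\subseteq A_{\nu^+}$. Thus the sets of each level form a chain, and all of its interior members are chosen afresh. The cut will have the form

$$\mathbf 1_{A_\nu}=\tfrac12\big(\mathbf 1_{A_{\nu^-}}+\mathbf 1_{A_{\nu^+}}\big)+b_\nu+\xi_\nu.\tag{2}$$

Here the *bias* $b_\nu$ and the *noise* $\xi_\nu$ are supported on $B_\nu$, and $\|b_\nu\|_\infty\le J^{-9}$. At end nodes, these vectors and all the state vectors defined below are zero.

We count a node among its own ancestors. Two properties follow from the definitions.

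**(N1)** The ancestors of $\nu$ on level $l$ have times within $3\cdot2^{-l}$ of $t_\nu$. In particular there are at most 8 of them.

**(N2)** Each part of a batch passes intact to one child, until the last level is exhausted. The batch of an odd node of level at least 2 is one such part, and the batch of an even node is the union of two.

Consider the random walk from $\nu$ that repeatedly moves to a uniformly chosen parent. Let $\lambda_{\nu\mu}$ be the probability that it visits $\mu$. Let $\pi_{\nu a}$ be the probability that $a$ is the first node it visits on the level of $a$. These weights are deterministic, and they solve all recursions of the form (2).

### 3.4 Bands, boxes and tracks

Let $\Sigma=VV^\top$. For $j\ge1$, let $\Pi_j$ be its spectral projector for $[2^j/\eta,\,2^{j+1}/\eta)$, and let $\Pi_0$ be the projector for $[0,2/\eta)$. Then $\Pi_j=0$ for $j\ge J-1$. Writing $\Sigma^\dagger$ for the pseudoinverse,

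$$\|\Sigma^\dagger\Pi_{\ge l}\|\le\eta2^{-l}\qquad(l\ge1).\tag{3}$$

At a node of level $l$, the component $f_\nu=\Pi_{\ge l}V\xi_\nu$ of the noise will be cancelled by the biases of the children. The rest is organized as follows.

A *box* is a dyadic interval of integers $[l_0,l_0+2s)\subseteq[0,J)$, where $s\in\{1,2,4,\dots,J/2\}$. Its *projector* is $\Pi=\sum_{l_0\le j<l_0+s}\Pi_j$, and its *active levels* are those of its second half. The binary expansion of $l$ shows that

$$\Pi_{<l}=\text{the sum of the projectors of the boxes in which }l\text{ is active}.\tag{4}$$

The boxes with a given $s$ form a *track*, so there are $L$ tracks. Within a track the boxes are consecutive, and their projectors are mutually orthogonal.

The *checkpoints* of a track are the nodes on level 0 and on the last level of each of its boxes. The *roots* of a box are the checkpoints on level $\max(l_0-1,0)$. For a node $\nu$ on the last level of a box, put

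$$\zeta_\nu=\sum_{\mu\text{ on an active level}}\lambda_{\nu\mu}\,\xi_\mu .$$

Each track has two graphs on the rows. Distinct rows are adjacent in $\mathcal G$ if $|\Pi_{ee'}|\ge\eta$ for some box of the track, and in $\mathcal G_0$ if $|\Pi_{ee'}|\ge J^{-13}$ for some box. Since $\sum_{\text{boxes}}\sum_{e'}\Pi_{ee'}^2\le1$, their degrees are at most $\eta^{-2}$ and $J^{26}$ respectively.

For a set $T$ of rows, $\overline T$ is its closed neighborhood in $\mathcal G$. The *clusters* of $T$ are its components when rows at $\mathcal G$-distance at most two are joined. Different clusters have disjoint closed neighborhoods. Finally, write $\Pi=\Pi^{\rm big}+\Pi^{\rm small}$, where $\Pi^{\rm big}$ retains the entries of absolute value at least $\eta$.

### 3.5 Corrections

We use two parameters, $\Lambda=CL^{3/2}$ and $W=CL$, whose constants are fixed in Lemmas 3 and 4. Call a vector $w$ *cheap at level $l$* if

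$$|\langle\theta,w\rangle|\le J^{-10}\big(2^{-l}Z(\theta)+\|\theta\|_1\big)\quad\text{for all }\theta .$$

Fix a track. Each checkpoint $a$ carries two vectors $X_a,Y_a\in\mathbb R^m$, which are zero on level 0. The first collects uncorrected noise, and the second collects corrected noise. The set of *stressed* rows is

$$S_a=\{e:|X_a(e)|\ge W\}.$$

Let $T_a$ be the union of the sets $S_{a'}$ over all checkpoints $a'$ that are ancestors of $a$.

Let $a$ be a root of a box with projector $\Pi$, and write $S=S_a$. Define

$$P_a=\Pi_{\cdot S}\,(\Pi_{SS}+\varepsilon I)^{-1}\,\Pi_{S\cdot}\,,\qquad\text{so that }0\preceq P_a\preceq\Pi .$$

This operator extracts the part of the noise that affects the stressed rows.

Let $\omega_e$ be the product of the factors $e^{-(\Pi'_{ee}+\varepsilon)}$ over the projectors $\Pi'$ of the earlier boxes of the track. Let $\omega'_e$ include the present box as well. Both lie in $[e^{-2},1]$. For each cluster $Q$ of $T_a$, put

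$$\Phi_Q=\sum_{e\in\overline Q}\omega_e\cosh\frac{Y_a(e)}{4\Lambda},\qquad g_Q=\frac1{\Phi_Q}\sum_{e\in\overline Q}\omega'_e\sinh\frac{Y_a(e)}{4\Lambda}\,\mathbf 1_e .$$

The vectors $g_Q$ have disjoint supports, and $\|g_Q\|_1\le1$. Let $\psi_Q$ be the vector supported on $Q\cap S$ for which $(\Pi+\varepsilon I)\psi_Q$ and $\Pi g_Q$ agree on $Q\cap S$. Define $\beta_Q\ge0$ by

$$\beta_Q^2=\langle g_Q,\Pi\psi_Q\rangle=|\Pi\psi_Q|^2+\varepsilon|\psi_Q|^2.\tag{5}$$

Cauchy–Schwarz gives $\beta_Q\le1$. The *correction* of the root is

$$d_a=-\Lambda\sum_Q\frac{\Pi^{\rm big}\psi_Q}{\max(\beta_Q,\varepsilon)}.\tag{6}$$

If (6) is not cheap at level $l_0$, we set $d_a=0$ instead. For the first box, $d_a=0$.

On the last level of the box we define

$$X_\nu=\sum_a\pi_{\nu a}\big(X_a+(\Pi-P_a)V\zeta_\nu\big),\qquad Y_\nu=\sum_a\pi_{\nu a}\big(Y_a+d_a+(P_aV\zeta_\nu)|_{\overline{T_a}}\big),\tag{7}$$

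where $a$ ranges over the roots.

The *tests* of $a$ are the vectors $(\Pi-P_a)\mathbf 1_e$ and $P_a\mathbf 1_e$ for all rows, and $P_ag_Q$ for all clusters. They lie in the range of $\Pi$ and have norm at most one. Moreover, $\sum_x\langle x,v_i\rangle^2\le3$ for every item, the sum being over the tests. For a test $x$, put

$$\hat x=\frac{x}{|x|+\varepsilon},\qquad c_i=J^2\langle\hat x,v_i\rangle,\qquad\alpha_x(B)=\sum_{i\in B}\min(1,c_i^2).$$

Item $i$ is *heavy* for $x$ if $|c_i|\ge1$, and *light* otherwise. The tests of $a$ are *in force* at each node whose level lies in the box and whose time is within $12\cdot2^{-l_0}$ of $t_a$. By (N1), this includes every ancestor, within the box, of every descendant of $a$.

### 3.6 The cuts

Consider a node $\nu$ of level $l$ with batch $B$. Its *target* is

$$w_\nu=-\tfrac12(f_{\nu^-}+f_{\nu^+})+\sum\tfrac12(d_{\nu^-}+d_{\nu^+}).$$

The sum is present only for odd $\nu$, and runs over the tracks in which a box begins at level $l$. Choose a bias such that

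$$\|b_\nu\|_\infty\le J^{-9},\qquad\|Vb_\nu-w_\nu\|_\infty\le J^{-4}.\tag{8}$$

Lemma 2 shows that this is possible.

Then, conditionally on all earlier cuts, draw $\xi_\nu$ from Lemma 1 with $x=\frac12\mathbf 1+b_\nu$. Each test in force, from any track, supplies three linear forms:

$$\langle\hat x,V\xi\rangle,\qquad\frac{\sum_{i\in B}\min(1,c_i^2)\,\xi_i}{\sqrt{1+\alpha_x(B)}},\qquad\frac{\sum_{i\in B\text{ light}}c_i\,\xi_i}{\sqrt{1+\alpha_x(B)}}.\tag{9}$$

These have variance at most one. Only $O(L)$ roots have tests in force, so the squared coefficients of any one item sum to at most $CLJ^{12}\le J^{14}$.

Put $\alpha_\Pi(B)=\|\sum_{i\in B}\Pi v_iv_i^\top\Pi\|$. The set $K$ consists of the $\xi$ satisfying

$$\|V^\top\Sigma^\dagger\Pi_{\ge l}V\xi\|_\infty\le J\eta2^{-l},\tag{10}$$

$$\Big|\sum_{i\in B}\xi_i\,|\langle\theta,v_i\rangle|\Big|\le J^{-2}Z_B(\theta)+J^4\|\theta\|_1\quad\text{for all }\theta,\tag{11}$$

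$$\Big\|\sum_{i\in B}\xi_i\,\Pi v_iv_i^\top\Pi\Big\|\le J\sqrt{\alpha_\Pi(B)}\quad\text{for every box}.\tag{12}$$

We check that $\gamma_B(K)\ge1/2$. By (3), condition (10) fails with probability at most $2ne^{-J^2/2}$. For the other two conditions, Anderson's inequality lets us replace $\gamma_B$ by a standard Gaussian $G$. Then (F3) handles (12).

By (F4) and symmetry, for (11) it suffices that, with probability close to one, $V_BG=V_Bb+w$ with $\|b\|_\infty\le J^{-2}$ and $\|w\|_\infty\le J^4$. Let $R$ be the spectral projector of $V_B^\top V_B$ for $[J^6,\infty)$, and take $b=RG$. Since $R_{ii}\le J^{-6}$, the coordinates of $b$ have standard deviation at most $J^{-3}$. Those of $w=V_B(I-R)G$ have standard deviation at most $J^3$. A union bound completes the check.

## 4 Comparison between whole-container plans and fractional patterns

### 4.1 Regularity of the batches

We first record a *halving rule*. Let $\alpha\ge0$ be subadditive on sets of items. Suppose that, from level $l$ onwards, every cut at an ancestor of $\nu$ produces parts $B'$ with

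$$\alpha(B')\le(\tfrac12+J^{-9})\,\alpha(B)+R\sqrt{1+\alpha(B)},\qquad R\ge1.$$

If $\alpha\le\alpha_0$ on the batches of level $l$, and $\nu$ has level $l'\ge l$, then

$$\alpha(B_\nu)\le C\big(2^{l-l'}\alpha_0+R^2\big).\tag{13}$$

Indeed, a cut multiplies $\sqrt{1+\alpha}$ by at most $(\frac12+J^{-9})^{1/2}$ and adds at most $2R$. A union of two parts multiplies it by at most $\sqrt2$. By (N2), one level therefore multiplies it by at most $(1+2J^{-9})/\sqrt2$ and adds at most $CR$.

**Lemma 2:** The construction can always be carried out, and every batch $B$ of level $l$ satisfies

$$Z_B(\theta)\ge2^{-l}Z(\theta)-CJ^4\|\theta\|_1,\qquad\alpha_\Pi(B)\le C\big(2^{-l}\|\Pi\Sigma\|+J^2\big)\tag{14}$$

for all $\theta$ and all boxes.

**Proof:** We use induction on the cuts. By (11), each part of an earlier batch retains at least the fraction $\frac12-CJ^{-2}$ of that batch's value of $Z$, less $CJ^4\|\theta\|_1$. A batch of level $l$ has nominal share $2^{1-l}$ and results from at most $2J$ successive cuts. The additive losses sum geometrically. This proves the first inequality. The second follows from (12) and (13), with $R=CJ$.

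For a parent $\mu$ of level $l'$ that is not an end, we have $f_\mu=V(V^\top\Sigma^\dagger\Pi_{\ge l'}V\xi_\mu)$. By (10), this is cheap at level $l$. The corrections are cheap by definition. Hence

$$|\langle\theta,w_\nu\rangle|\le J^{-9}\big(2^{-l}Z(\theta)+\|\theta\|_1\big)\le J^{-9}Z_B(\theta)+J^{-4}\|\theta\|_1 .$$

The right-hand side is the support function of $\{V_Bb+w:\|b\|_\infty\le J^{-9},\ \|w\|_\infty\le J^{-4}\}$. Thus (8) has a solution. □

### 4.2 The noise of one box

Fix a box, a node $\nu$ on its last level, and a root $a$ with $\pi_{\nu a}>0$. Call the first $210L$ active levels *early* and the remaining ones, if any, *late*. Split $\zeta_\nu=\zeta^{\rm early}+\zeta^{\rm late}$ accordingly.

Put $x_e=(\Pi-P_a)\mathbf 1_e$, and define

$$M_{a\nu}(e)=\langle x_e,V\zeta^{\rm early}\rangle+\sum_{i\text{ heavy for }x_e}\langle x_e,v_i\rangle\,\zeta_i^{\rm late}.$$

The important feature of the next lemma is that $\Lambda$ and the bound in (b) do not depend on the length of the box.

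**Lemma 3:** (a) For a suitable $\Lambda=CL^{3/2}$, every test $x$ of $a$ satisfies

$$|\langle x,V\zeta_\nu\rangle|\le\Lambda(|x|+\varepsilon).\tag{15}$$

Moreover, $\|(\Pi-P_a)V\zeta_\nu-M_{a\nu}\|_\infty\le CsLJ^{-2}$.

(b) If $\theta$ is supported on an independent set of $\mathcal G_0$, then, conditionally on all cuts before the box,

$$\mathbb Ee^{\langle\theta,M_{a\nu}\rangle}\le\exp\Big(CL\Big[|\Pi\theta|^2+\sum_e\theta_e^2\big(\Pi_{ee}+J^{-1}\big)\Big]\Big).$$

**Proof:** (a) By (14), on level $\max(l_0,1)$ we have $\alpha_x\le J^4\alpha_\Pi\le J^52^s/\eta$. The second form in (9) allows us to apply (13) with $R=C\sqrt L$. Therefore

$$\alpha_x(B_\mu)\le CL\quad\text{for every ancestor }\mu\text{ of }\nu\text{ on a late level}.\tag{16}$$

Let $B^*$ be the union of the batches of the odd ancestors on the first late level. It is determined before any late cut. By (N2) it contains the support of $\zeta^{\rm late}$, and by (16) it contains at most $CL$ items that are heavy for $x$.

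Telescoping (2) shows that $\sum_{\mu\text{ late}}\lambda_{\nu\mu}(b_\mu+\xi_\mu)$ is a difference of two vectors in $[0,1]^n$. Hence $\|\zeta^{\rm late}\|_\infty\le2$.

We now bound $\langle\hat x,V\zeta_\nu\rangle$ in three pieces.

- The $O(L)$ early cuts contribute $O(L^{3/2})$, by the first form in (9).
- The heavy items contribute $O(L)$ to the late part.
- The light items contribute $O(LJ^{-2})$ at each of the $O(s)$ late cuts, by (16) and the third form in (9).

Both assertions follow.

(b) By Cauchy–Schwarz, we may treat the early and late parts separately. Since $|(\Pi-P_a)\theta|\le|\Pi\theta|$, applying (1) to the early cuts gives the bound $\exp(CL|\Pi\theta|^2)$.

The late part equals $\langle u,\zeta^{\rm late}\rangle$, where for $i\in B^*$

$$u_i=\big\langle(\Pi-P_a)\,\theta|_{H_i},\,v_i\big\rangle,\qquad H_i=\{e:i\text{ is heavy for }x_e\}.$$

Each $e\in H_i$ has $|\langle x_e,v_i\rangle|\ge J^{-6}$, so $|H_i|\le J^{12}$. Independence in $\mathcal G_0$ then gives

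$$u_i^2\le\big|\Pi(\theta|_{H_i})\big|^2\le\sum_{e\in H_i}\theta_e^2\big(\Pi_{ee}+J^{-1}\big).$$

Each row belongs to at most $CL$ of the sets $H_i$, $i\in B^*$. It therefore suffices to prove, conditionally on the cuts before the late levels, that

$$\mathbb E\exp\langle u,\zeta^{\rm late}\rangle\le\exp(C|u|^2).\tag{17}$$

Let $r_i$ be the number of late ancestors of $\nu$ whose batches contain $i$. We claim that, for a sufficiently small absolute constant $c$,

$$\mathbb E\exp\sum_i\kappa_ir_i\le\exp\Big(34\sum_i\kappa_i\Big)\quad\text{whenever }0\le\kappa_i\le c.\tag{18}$$

Imagine an item that starts in the batch of $\mu$ and chooses its part at every cut by a fair coin. Let $F(\mu)$ be the expected number of ancestors of $\nu$ that it visits. By (N2), it visits a given node $j$ levels later with probability at most $2^{-j}$. Hence $F\le16$ by (N1). Also $F=0$ at nodes that are not ancestors.

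At an ancestor $\mu$, let $\delta_\mu\in[-16,16]$ be the value of $F$ at the destination of the part placed in $A_\mu$, minus its value at the other destination. When the actual item $i$ leaves $\mu$, its value of $F$ changes by $-1+\delta_\mu(b_{\mu i}+\xi_{\mu i})$. Summing along its route gives

$$r_i\le17+\sum_\mu\delta_\mu\xi_{\mu i}.$$

Put $\Xi=\sum_\mu\delta_\mu\langle\kappa,\xi_\mu\rangle$. Applying (1) cut by cut gives $\mathbb E\exp(2\Xi-C\sum\kappa_i^2r_i)\le1$. If $c\le1/C$, then

$$\sum\kappa_ir_i\le2\sum\kappa_ir_i-C\sum\kappa_i^2r_i\le34\sum\kappa_i+2\Xi-C\sum\kappa_i^2r_i .$$

This proves (18).

To deduce (17), fix a small constant $c'$. A coordinate with $|u_i|>c'$ contributes at most $2|u_i|\le2u_i^2/c'$, so we may assume $\|u\|_\infty\le c'$. Again (1) gives

$$\mathbb E\exp\Big(2\langle u,\zeta^{\rm late}\rangle-C\sum u_i^2r_i\Big)\le1.$$

Now use Cauchy–Schwarz and (18), with $\kappa_i=Cu_i^2$. □

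None of the constants obtained so far depends on $W$ or on the size of the corrections.

### 4.3 The stressed rows

**Lemma 4:** For a suitable $W=CL$, the following statements hold simultaneously in all tracks with positive probability.

(a) For every checkpoint $\nu$, each cluster of $T_\nu$ has at most $J^{28}$ rows.

(b) For every root $a$ of a box with $l_0>0$, all $\theta$ and all rows $e'$,

$$\sum_{e\in S_a}|(\Pi^{\rm big}\theta)_e|\le J^{-170}\big(2^{-l_0}Z(\theta)+\|\theta\|_1\big),\qquad\sum_{e\in S_a}(\Pi^{\rm small}_{ee'})^2\le J^{-170}.\tag{19}$$

**Proof:** Define $\tilde X$ by the recursion (7) for $X$, with $M_{a\nu}$ in place of $(\Pi-P_a)V\zeta_\nu$. Lemma 3(a) gives $\|X-\tilde X\|_\infty\le1$.

(a) Let $U$ be an independent set of $\mathcal G_0$ with $J$ rows. For each $e\in U$, fix a sign and a checkpoint $a(e)$ that is an ancestor of $\nu$.

Expand $\sum_{e\in U}\pm\tilde X_{a(e)}(e)$ by (7). By (N1), each box contributes at most 64 terms of the form $\langle\theta,M\rangle$. Each $\theta$ here is deterministic, is supported on $U$, and has $\|\theta\|_\infty\le1$. Independence gives $|\Pi\theta|^2\le\sum_{e\in U}(\Pi_{ee}+J^{-1})$.

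Apply Hölder's inequality within each box, and then Lemma 3(b) box by box. Since $\sum_{\text{boxes}}\Pi_{ee}\le1$, the signed sum is subgaussian with variance parameter at most $CLJ$. Consequently,

$$\mathbb P\big(e\in S_{a(e)}\text{ for all }e\in U\big)\le2^J\exp\big(-cJ(W-1)^2/L\big).\tag{20}$$

Suppose that a cluster has more than $J^{28}$ rows. A maximal $\mathcal G_0$-independent subset of it has at least $J$ rows. This subset is connected when rows at $\mathcal G$-distance at most four are joined, so it contains a connected set $U$ of exactly $J$ rows.

A graph of degree $\Delta$ has at most $(e\Delta)^J$ connected sets of $J$ vertices through a given vertex. Thus there are at most $J^{CJ}$ choices of the track, $\nu$, $U$ and the checkpoints $a(e)$. If $W/L$ is a large enough constant, (20) shows that (a) fails with probability less than $1/4$.

(b) Choose $w=C\sqrt L$ so that $\chi(t)=(|t|-w)_+$ satisfies $\mathbb P(\chi(G)>t)\le\eta^2e^{-t}$ for a standard normal $G$ and all $t\ge0$. Partition the rows into at most $J^{27}$ independent sets of $\mathcal G_0$, and let $U$ be one of them.

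Let $K_U$ consist of the $z\in\mathbb R^U$ such that, for all $\theta$ and $e'$,

$$\sum_{e\in U}\chi(z_e)\,|(\Pi^{\rm big}\theta)_e|\le J^3\eta\big(2^{-l_0}Z(\theta)+\|\theta\|_1\big),\qquad\sum_{e\in U}\chi(z_e)(\Pi^{\rm small}_{ee'})^2\le J^3\eta.$$

This set is closed, symmetric and convex. We claim that its standard Gaussian measure is at least $1-e^{-4J}$.

Write $\chi_e=\chi(G_e)$. For coefficients with $\|a\|_\infty\le\eta$ and $|a|\le1$, Bernstein's inequality gives

$$\mathbb P\Big(\Big|\sum_ea_e(\chi_e-\mathbb E\chi_e)\Big|>\tfrac12J^2\eta\Big)\le2e^{-cJ^2}.\tag{21}$$

This handles the second condition, whose left-hand side has mean at most $\eta^2$.

For the first condition, restrict to $\|\theta\|_1\le1$, and consider

$$\sup_\theta\Big[\sum_e\chi_e|(\Pi^{\rm big}\theta)_e|-J^2\eta2^{-l_0}Z(\theta)\Big].\tag{22}$$

Let $\chi'$ be an independent copy of $\chi$, and put $\tilde\chi=\chi-\chi'$. Since $\|\Pi^{\rm big}\theta\|_1\le1/\eta$, each fixed $\theta$ has $\sum\chi'_e|(\Pi^{\rm big}\theta)_e|\le2\eta$ with probability at least $1/2$. By this observation and (F4), the probability that (22) exceeds $J^2\eta+2\eta$ is at most twice the probability that

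$$\sup_\theta\big[\langle\theta,\Pi^{\rm big}\tilde\chi\rangle-J^2\eta2^{-l_0}Z(\theta)\big]>J^2\eta.\tag{23}$$

Because $l_0>0$, we can write

$$\Pi^{\rm big}\tilde\chi=Vb-\Pi^{\rm small}\tilde\chi,\qquad b=V^\top\Sigma^\dagger\Pi\tilde\chi.$$

By (3) and (21), we have $\|b\|_\infty\le J^2\eta2^{-l_0}$ and $\|\Pi^{\rm small}\tilde\chi\|_\infty\le J^2\eta$, except with probability $C2^Je^{-cJ^2}$. These two bounds exclude (23), and the claim follows.

In the expansion of $\langle\theta,\tilde X_a\rangle$ for a single checkpoint $a$, each box contributes a convex combination of terms $\langle\theta,M\rangle$. Since $\sum_{\text{boxes}}|\Pi\theta|^2\le|\theta|^2$, Lemma 3(b) yields $\mathbb Ee^{\langle\theta,\tilde X_a\rangle}\le e^{CL|\theta|^2}$ for all $\theta$ supported on $U$. By (F2),

$$\tilde X_a|_U\in C\sqrt L\,K_U$$

except with probability $2e^{-4J}$.

Take $W\ge1+C\sqrt L\,(w+1)$. Then $\chi\big(\tilde X_a(e)/(C\sqrt L)\big)\ge1$ on $S_a$. Summing the defining inequalities of $K_U$ over the classes $U$ gives (19). A union bound over classes, roots and tracks shows that (b) fails with probability less than $1/4$. □

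### 4.4 The rearrangement theorem

Fix an outcome for which Lemma 4 holds. By (5), each vector $\psi_Q/\max(\beta_Q,\varepsilon)$ has entries of absolute value at most $J^2$. These vectors have disjoint supports in $S_a$. The first inequality in (19) therefore shows that (6) is always cheap, so no correction is replaced by zero.

**Lemma 5:** At every checkpoint, $\|X_\nu\|_\infty\le CL^{3/2}$ and $\|Y_\nu\|_\infty\le CL^{5/2}$. In addition,

$$|(P_aV\zeta_\nu)_e|\le2\Lambda\varepsilon\quad\text{whenever }\pi_{\nu a}>0\text{ and }e\notin\overline{T_a}.\tag{24}$$

**Proof:** For $e\in S=S_a$,

$$|(\Pi-P_a)\mathbf 1_e|^2\le(\Pi-P_a)_{ee}=\big[\varepsilon\Pi_{SS}(\Pi_{SS}+\varepsilon I)^{-1}\big]_{ee}\le\varepsilon .$$

By (15), a stressed coordinate of $X$ changes by at most $2\Lambda J^{-2}$ in each term of (7). Any other coordinate starts below $W$ and changes by at most $2\Lambda$. Induction gives $\|X_\nu\|_\infty\le W+3\Lambda$.

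For $e\notin\overline{T_a}$, the second inequality in (19) gives $|P_a\mathbf 1_e|\le J^{-85}/\varepsilon\le\varepsilon$. So (24) follows from (15). In the first box, $P_a=0$.

It remains to bound $Y$. Fix a cluster $Q$ of $T_a$ and drop its subscript. The vector $(\Pi+\varepsilon I)\psi-\Pi g$ vanishes on $Q\cap S$. On $S\setminus Q$ it equals $\Pi^{\rm small}(\psi-g)$, because $\psi-g$ is supported on $\overline Q$.

Lemma 4(a) and (5) give $\|\psi\|_1\le J^{16}$. By (19), the restriction of the above vector to $S$ has norm at most $2J^{-69}$. Applying $\Pi_{\cdot S}(\Pi_{SS}+\varepsilon I)^{-1}$ yields $|\Pi\psi-P_ag|\le\varepsilon$. Hence

$$|P_ag|\le\beta+\varepsilon,\qquad\|\Pi^{\rm small}\psi\|_\infty\le\eta\|\psi\|_1\le\varepsilon^2 .$$

Let $\Delta$ be the restriction of $d_a+P_aV\zeta_\nu$ to $\overline Q$. From (5), (6) and (15),

$$\langle g,d_a\rangle\le-\Lambda(\beta-2\varepsilon),\qquad\langle g,P_aV\zeta_\nu\rangle\le\Lambda(\beta+2\varepsilon).$$

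Thus the correction pays in advance for the noise of the entire box. Moreover, $|(\Pi\psi)_e|\le\beta\sqrt{\Pi_{ee}}$ and $|P_a\mathbf 1_e|\le\sqrt{\Pi_{ee}}$. We conclude that

$$\langle g,\Delta\rangle\le4\Lambda\varepsilon,\qquad|\Delta_e|\le2\Lambda\big(\sqrt{\Pi_{ee}}+\varepsilon\big).$$

For $|u|\le1$ we have $\cosh(z+u)\le(1+u^2)\cosh z+u\sinh z$. Apply this with $u=\Delta_e/(4\Lambda)$, for which $\omega'_e(1+u^2)\le\omega_e$. It gives

$$\sum_{e\in\overline Q}\omega'_e\cosh\frac{Y_a(e)+\Delta_e}{4\Lambda}\le\Phi_Q\Big(1+\frac{\langle g,\Delta\rangle}{4\Lambda}\Big)\le(1+\varepsilon)\Phi_Q.\tag{25}$$

We now show by induction that, after $j$ boxes, $Y_\nu$ is supported on $\overline{T_\nu}$ and each cluster $Q'$ of $T_\nu$ has potential at most $(1+\varepsilon)^j|\overline{Q'}|$.

If $\pi_{\nu a}>0$, then $T_a\subseteq T_\nu$. So $\overline{Q'}$ is a disjoint union of sets $\overline Q$, for clusters $Q$ of $T_a$, and of rows outside $\overline{T_a}$. In the term of (7) belonging to $a$, the former are controlled by (25). The latter have value zero and contribute at most one each. Convexity of $\cosh$ completes the induction.

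Since $|\overline{Q'}|\le J^C$ and $\omega_e\ge e^{-2}$, it follows that $\|Y_\nu\|_\infty\le C\Lambda L$. □

Lemmas 2, 4 and 5 lead to the main result.

**Theorem 1:** There is an absolute constant $C$ with the following property. For every dimension $m$, every $n\ge16$ and all $v_1,\dots,v_n\in\mathbb R^m$ of Euclidean norm at most one, some permutation $\sigma$ satisfies

$$\max_{0\le p\le n}\Big\|\sum_{i=1}^pv_{\sigma(i)}-\frac pn\sum_{i=1}^nv_i\Big\|_\infty\le C(\log\log n)^{7/2}.$$

**Proof:** Rows of $\ell_1$-norm at most one satisfy the bound in every order and can be deleted. Each remaining row has squared Euclidean norm at least $1/n$, so at most $n^2$ remain. Append a row of ones and divide the matrix by $\sqrt2$. We can now take $J=O(\log n)$, and hence $L=O(\log\log n)$.

Put $z_\nu=V(\mathbf 1_{A_\nu}-t_\nu\mathbf 1)$. For each track, define $u_\nu$ as the average of its values at the two parents, plus two further terms where applicable:

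- $\frac12(d_{\nu^-}+d_{\nu^+})$, if $\nu$ is odd and a box begins on its level;
- $\Pi V\xi_\nu$, if its level is active in a box with projector $\Pi$.

By (2) and (4), the vector $z_\nu-f_\nu-\sum_{\text{tracks}}u_\nu$ equals the average of its values at the parents, plus $Vb_\nu-w_\nu$. By (8), its maximum norm is at most $2J\cdot J^{-4}$.

On the last level of a box,

$$u_\nu=\sum_a\pi_{\nu a}(u_a+d_a)+\Pi V\zeta_\nu .$$

Comparing with (7) and using (24), we obtain $\|u_\nu-X_\nu-Y_\nu\|_\infty\le2\Lambda\varepsilon J\le1$.

Level $J-1$ ends a box in every track, and $f_\nu=0$ there. Adding the bounds of Lemma 5 over the $L$ tracks gives $\|z_\nu\|_\infty\le CL^{7/2}$ on that level.

Order the items consistently with the chain of sets $A_\nu$ of this level. The row of ones shows that $\big||A_\nu|-t_\nu n\big|\le CL^{7/2}$. Since $n\le2^{J-1}$, consecutive sets differ by at most $CL^{7/2}$ items. The bound follows for every partial sum. □

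### 4.5 Delivery plans

**Theorem 2:** Let $y$ be a pattern and $N$ a positive integer such that $Ny$ is integral. There is a plan of period $N$ with $\sum_{t=1}^Ny_h^t=Ny_h$ for every itinerary, whose imbalance is at most

$$C(\Gamma+1)\sqrt k\,\big(\log\log(16N|\mathcal H|)\big)^{7/2}.$$

The factor $\Gamma+1$ may be replaced by the largest number of distinct lags with which any one leg is used.

**Proof:** Dispatch $\lfloor y_h\rfloor$ containers on $h$ every week. This leaves $n\le N|\mathcal H|$ containers per period. If $n<16$, any periodic assignment of them will do.

Otherwise, introduce one row for each pair consisting of a leg and a lag, one for each OD pair, and one for each itinerary. The incidence vector of a container has at most $k+2$ ones. Order the containers by Theorem 1, after scaling. For $1\le t\le N$, dispatch the first $\lfloor tn/N\rfloor$ of them by the end of week $t$, and repeat periodically.

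In each row, the cumulative deviation from $y$ is periodic and at most $C\sqrt k(\log\log n)^{7/2}$ in absolute value. The deviation over an interval is at most twice as large. The deviation on a leg is the sum of one such term for each of its lags. □

**Corollary 1:** Suppose in addition that $y$ is feasible and that rollover is free. Let $E=\min_eE_e$ and

$$D=C(\Gamma+1)k^{3/2}\big(\log\log(16N|\mathcal H|)\big)^{7/2}.$$

Then whole containers can be delivered, within all ship capacities, at exactly the long-run average cost of $y$. Each delivered container of the pair $(o,d)$ is delayed by at most $\lceil D/q^{od}\rceil+k\lceil D/E\rceil$ weeks.

**Proof:** Put $d=\lceil D/E\rceil$, and increase the lag of the $p$th leg of each itinerary by $(p-1)d$. Whatever the value of $d$, each leg now has at most $k(\Gamma+1)$ distinct lags. Theorem 2 gives a plan of imbalance at most $D$ for the new lags.

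In an interval $I$, this plan requests at most $E_e|I|+D\le E_e(|I|+d)$ slots on leg $e$. By Hall's theorem, all requests can be assigned distinct slots at most $d$ weeks later. The increased lags ensure that every connection is made.

In the same way, each dispatch can be assigned a distinct container offered at most $\lceil D/q^{od}\rceil$ weeks earlier. Omitting finitely many dispatches at the start does not change the long-run cost. □

An optimal pattern may have a very large denominator. For any $0<\delta\le1$, one can first round it down to multiples of $1/N$, with $N=\lceil|\mathcal H|/\delta\rceil$. This drops at most $\delta$ containers per week in the entire network. The bounds then depend on $|\mathcal H|/\delta$ only through its double logarithm.

## 5 Example

The following example shows that Theorem 2 becomes false if the dependence on the lags is omitted.

**Example 1:** Fix an integer $D\ge1$. Take $s=2D+1$ itineraries of three legs each. All of them begin with a common leg, at lag 0, and end with a second common leg. The middle leg of itinerary $j$ is its own, and it reaches the last leg at lag $\tau_j=(28D^2)^j$. Let $y_j=1/(2\tau_j)$, which is feasible with unit capacities and demands.

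Suppose that a plan has imbalance at most $D$. Let $I_j(t)$ be the number of containers dispatched on itinerary $j$ in the weeks $(t-\tau_j,t]$. This is an integer between $0$ and $D$.

Any $4D\tau_j$ consecutive weeks contain between $D$ and $3D$ dispatches on itinerary $j$. Over such an interval, the sum of $I_j$ therefore lies between $D\tau_j$ and $3D\tau_j$. So $I_j\ge1$ in at least $\tau_j$ of the weeks, and $I_j=0$ in at least $\tau_j$ of them. Also, $I_j$ changes at most $6D$ times. Each of the two conditions thus holds throughout some subinterval of length $\tau_j/(7D)=4D\tau_{j-1}$.

Choosing nested subintervals for $j=s,s-1,\dots,1$, we find a week with $\sum_jI_j\ge s$ and a week with $\sum_jI_j=0$. However, the change in $\sum_jI_j$ between two weeks is the difference between the loads of the two common legs over that interval. These legs have equal fractional loads, so the change is at most $2D<s$. This is a contradiction.

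Here $\Gamma=\tau_s$, $N=2\Gamma$ and $\log\Gamma=O(D\log(2D))$. For large $D$, every plan therefore has imbalance at least $c\log\Gamma/\log\log\Gamma$. □

## 6 Conclusions

This paper has shown that $n$ vectors of Euclidean norm at most one can be ordered so that their partial sums stay within $O((\log\log n)^{7/2})$ of a straight line in every coordinate. For itineraries with a bounded number of legs and bounded lags, every rational weekly pattern can consequently be followed by whole containers. The cumulative error grows only as a power of the double logarithm of the period and the number of itineraries. If rollover is free, the cost of a feasible pattern is attained exactly, even when ships sail full.

Three questions remain open. We have not shown that the bound in Theorem 1 can be replaced by a constant. We give no efficient algorithm for finding the order. Finally, the correct dependence on $\Gamma$ lies between the lower bound of Example 1 and the linear factor in Theorem 2.

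## References

Andrews, M., Fernández, A., Harchol-Balter, M., Leighton, T., Zhang, L., 2000. General dynamic routing with per-packet delay guarantees of O(distance + 1/session rate). SIAM Journal on Computing 30(5), 1594–1623.

Banaszczyk, W., 2012. On series of signed vectors and their rearrangements. Random Structures & Algorithms 40(3), 301–316.

Bansal, N., Jiang, H., Meka, R., Singla, S., Sinha, M., 2021. Online discrepancy minimization for stochastic arrivals. Proceedings of the ACM-SIAM Symposium on Discrete Algorithms.

Beck, J., 1991. An algorithmic approach to the Lovász local lemma. I. Random Structures & Algorithms 2(4), 343–365.

Chobanyan, S., 1994. Convergence a.s. of rearranged random series in Banach space and associated inequalities. In: Probability in Banach Spaces 9. Birkhäuser.

Dadush, D., Garg, S., Lovett, S., Nikolov, A., 2019. Towards a constructive version of Banaszczyk's vector balancing theorem. Theory of Computing 15.

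Dutta, K., Jha, A.V., Jiang, H., 2026. Near-optimal constructive bounds for $\ell_2$ prefix discrepancy and Steinitz problems via affine spectral independence. arXiv:2604.13355.

Ercan, E., 2026. Vector balancing in convex order. arXiv:2609.38228.

Grinberg, V.S., Sevastyanov, S.V., 1980. Value of the Steinitz constant. Functional Analysis and Its Applications 14(2), 125–126.

Guo, S., Fang, E.X., Lu, J., 2026. Vector balancing via directional total variation. arXiv:2609.11189.

Harshaw, C., Sävje, F., Spielman, D.A., Zhang, P., 2024. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. Journal of the American Statistical Association 119.

Karingula, S.R., Lovett, S., 2026. An elementary proof of the Komlós conjecture. arXiv:2609.20979.

Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer.

Lovász, L., Spencer, J., Vesztergombi, K., 1986. Discrepancy of set-systems and matrices. European Journal of Combinatorics 7(2), 151–160.

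OpenAI, 2026. The Euclidean Steinitz–Bergström theorem. Preprint, github.com/openai/math.

Orlin, J.B., 1984. Minimum convex cost dynamic network flows. Mathematics of Operations Research 9(2), 190–207.

Royen, T., 2014. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. Far East Journal of Theoretical Statistics 48, 139–145.

Spencer, J., 1977. Balancing games. Journal of Combinatorial Theory, Series B 23(1), 68–74.

Tropp, J.A., 2012. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics 12(4), 389–434.

Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.

Wang, S., Liu, Z., Qu, X., 2017. Weekly container delivery patterns in liner shipping planning models. Maritime Policy & Management 44(4), 442–457.
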